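\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The Herglotz--Nevanlinna stability criterion]%
{A short proof of the Herglotz--Nevanlinna stability criterion
for monic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a monic matrix polynomial whose even and odd parts have a self-adjoint
quotient, Zhan characterized Hurwitz stability by the Herglotz--Nevanlinna
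property of an associated rational function, together with conditions on
coprimeness, regularity, zeros and the limit at infinity. We give a short
elementary proof of both forms of this criterion, under the original
hypotheses. Necessity is read off from a polynomial identity with positive
terms, which comes from a classical energy argument. Sufficiency is a
comparison of signs. No inertia theorem, Hankel matrix, integral
representation, moment problem or orthogonal polynomial is used.
\end{abstract}

\maketitle

\section{Introduction}

All matrices are complex, $I_p$ is the $p\times p$ identity matrix, and $A^*$
is the conjugate transpose of $A$. The relations $A\succ0$ and $A\succeq0$
mean that $A$ is Hermitian and, respectively, positive definite or positive
semidefinite; $A\prec0$ and $A\preceq0$ say the same of $-A$. Let $\C_+$ be
the open upper half-plane. A holomorphic function
$R\colon\C_+\to\C^{p\times p}$ is a \emph{Herglotz--Nevanlinna function} if
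\[
\Im R(w):=\frac{R(w)-R(w)^*}{2\mathrm i}\succeq0,\qquad w\in\C_+ .
\]
A rational matrix function is \emph{self-adjoint} if $R(\bar w)=R(w)^*$
wherever both sides are defined.

For a $p\times p$ matrix polynomial $G$, put $G^\vee(w):=G(\bar w)^*$ and let
$\sigma(G)$ be the set of its \emph{zeros}, that is, of the zeros of $\det G$.
We call $G$ \emph{regular} if $\det G\not\equiv0$, and \emph{Hurwitz stable}
if $\sigma(G)$ lies in the open left half-plane. A regular $G$ is
\emph{simple} if each zero $\lambda$ of $\det G$ has multiplicity
$\dim\ker G(\lambda)$. Two matrix polynomials are \emph{right coprime} if
their greatest common right divisors have nonzero constant determinant. We use
this notion only through the standard rank test \cite[Lemma 6.3-6]{Kai}: $G$
and $H$ are right coprime if and only if $\ker G(w)\cap\ker H(w)=\{0\}$ for
every $w\in\C$.

From now on $F$ is a monic $p\times p$ matrix polynomial of degree $n\ge1$,
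\begin{equation}\label{eqF}
F(z)=I_pz^n+A_1z^{n-1}+\dots+A_n=P(z^2)+zQ(z^2).
\end{equation}
Here $P$ and $Q$ are its \emph{even} and \emph{odd parts}. The polynomial $P$
is monic for even $n$, and $Q$ is monic for odd $n$. For real scalar
polynomials one has the following classical result; see
\cite[Chapter XV]{Gan} and \cite{Bar}.

\begin{theorem*}[Scalar criterion]
Let $p=1$, let $F$ have real coefficients, and let $P\not\equiv0$. Then $F$ is
Hurwitz stable exactly when $-Q/P$ is a Herglotz--Nevanlinna function that has
$\lfloor n/2\rfloor$ poles, all negative, and, for odd $n$, a finite negative
limit at infinity.
\end{theorem*}

Zhan \cite[Theorems 3.6 and 3.7]{Zhan} obtained two matrix versions of this
criterion, restated below as Theorems \ref{ThmR} and \ref{ThmS}. They concern
the functions
\begin{equation}\label{eqRS}
R_F(w):=-Q(w)P(w)^{-1},\qquad S_F(w):=-P(w)\bigl(wQ(w)\bigr)^{-1},
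\end{equation}
defined when $P$, respectively $Q$, is regular. (In \cite{Zhan}, $P$, $Q$ and
$S_F$ are written $F_e$, $F_o$ and $\widetilde R_{z,F}$.) Each version assumes
that its function is self-adjoint. On clearing denominators, this assumption
becomes in both cases
\begin{equation}\label{eqSym}
P^\vee(w)Q(w)=Q^\vee(w)P(w),\qquad w\in\C .
\end{equation}

The proof in \cite{Zhan} has two stages. Stability is first expressed through
block Hankel matrices of Markov parameters, by results of Zhan and Dyachenko
\cite{ZD} that rest on the inertia theorem of Lerer and Tismenetsky \cite{LT}.
A matrix Grommer theorem then links these Hankel matrices to the
Herglotz--Nevanlinna property. This second stage uses the Nevanlinna integral
representation, the truncated matrix Hamburger moment problem and a theorem on
the zeros of orthogonal matrix polynomials. The Hankel matrix method has since
been extended to nonmonic polynomials \cite{NHZ,ZNKH}, which we do not
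consider. An earlier, related stability test in terms of lossless positive
real functions is due to Anderson and Bitmead \cite{AB}.

We replace both stages by two statements with short direct proofs. The first
gives the necessity of the conditions in the criterion.

\begin{theorem}\label{ThmIdentity}
Let $F$ as in \eqref{eqF} be Hurwitz stable and satisfy \eqref{eqSym}. Then
$A_1\succ0$, and there are matrix polynomials $K$ and $L$ in two variables
such that
\begin{equation}\label{eqKL}
\begin{aligned}
P^\vee(v)Q(w)&=K(v,w)+vL(v,w),\\
Q^\vee(v)P(w)&=K(v,w)+wL(v,w).
\end{aligned}
\end{equation}
For every $w\in\C$, the matrix $K_w:=K(\bar w,w)$ is positive definite. The
matrix $L_w:=L(\bar w,w)$ is positive definite if $n\ge2$, and zero if $n=1$.
\end{theorem}

The second gives their sufficiency, for $R_F$ and $S_F$ at once.

\begin{theorem}\label{ThmTest}
Let $F$ as in \eqref{eqF} satisfy \eqref{eqSym}, with $P$ and $Q$ right
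coprime and $P(0)$ invertible. Let $(D(w),N(w))$ be either $(P(w),Q(w))$ or
$(wQ(w),P(w))$. Suppose that $\sigma(D)\subseteq(-\infty,0]$ and that
$R:=-ND^{-1}$ is a Herglotz--Nevanlinna function with a finite limit
$R(\infty)\preceq0$. Then $F$ is Hurwitz stable.
\end{theorem}

The ingredients are classical. The matrix $\mathbf B$ in the proof of Theorem
\ref{ThmIdentity} is Hermite's Bezoutian, and its positivity also follows from
\cite{LT}. We prove this positivity by treating $\mathbf B$ as a Lyapunov
function. This is the method of Parks \cite{Parks}, developed for systems of
higher order by Willems and Fuhrmann \cite{WF} and by Willems and Trentelman
\cite{WT}, whose two-variable notation we borrow. Splitting a Bezoutian by
parity is standard for scalar polynomials \cite{KN,And}, and Choque-Rivero
\cite[(31)--(34) in the arXiv version]{CR} does it for matrix polynomials. The
sign comparison behind Theorem \ref{ThmTest} is familiar from the scalar
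theory; see \cite{Kat} for scalar results of this kind. Our contribution is
the shortcut: once $v=\bar w$ is put in \eqref{eqKL}, the location of the
zeros and both Herglotz--Nevanlinna properties take one line each, whatever
the parity of $n$, so no passage through Hankel matrices is needed. Besides
the rank test, we rely only on linear algebra, calculus and linear
differential equations with constant coefficients.

Section \ref{SecTools} proves Theorems \ref{ThmIdentity} and \ref{ThmTest}.
Section \ref{SecMain} deduces the two forms of the criterion.

\section{Proof of the identity and of the stability test}\label{SecTools}

\begin{proof}[Proof of Theorem \ref{ThmIdentity}]
The right-hand side of
\begin{equation}\label{eqB}
(s+z)B(s,z)=zP^\vee(s^2)Q(z^2)+sQ^\vee(s^2)P(z^2)
\end{equation}
has degree at most $n$ in each variable, and it vanishes for $s=-z$ by
\eqref{eqSym}. Hence \eqref{eqB} defines a matrix polynomial
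$B(s,z)=\sum_{j,k=0}^{n-1}B_{jk}s^jz^k$. We claim that the block matrix
$\mathbf B:=[B_{jk}]$ is positive definite.

Put $\partial:=d/dt$ and $f:=\det F$. Given $\xi\in\C^{np}$, let
$y\colon\R\to\C^p$ be the solution of $F(\partial)y=0$ whose initial values
$y(0),\dots,y^{(n-1)}(0)$ are the blocks of $\xi$. Applying the adjugate of
$F(\partial)$ gives $f(\partial)y=0$. By stability, $y$ and all its
derivatives therefore tend to $0$ as $t\to+\infty$. Set
\[
a:=P(\partial^2)y,\qquad b:=Q(\partial^2)y',\qquad
\mathcal E:=\sum_{j,k=0}^{n-1}\bigl(y^{(j)}\bigr)^*B_{jk}\,y^{(k)},
\]
so that $a+b=0$. By the product rule, differentiating $\mathcal E$ amounts to
multiplying $B(s,z)$ by $s+z$. Thus \eqref{eqB} gives
$\mathcal E'=a^*b+b^*a=-2\|a\|^2$, and
\[
\xi^*\mathbf B\xi=\mathcal E(0)=2\int_0^\infty\|a(t)\|^2\,dt\ge0 .
\]
If the integral is zero, then on $[0,\infty)$ we have $F(-\partial)y=a-b=0$
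and hence $f(-\partial)y=0$. The scalar polynomials $f(z)$ and $f(-z)$ are
coprime by stability, so $y=0$ there and $\xi=0$. This proves the claim.

Comparing the coefficients of $s^nz^{n-1}$ in \eqref{eqB} gives
$A_1=B_{n-1,n-1}\succ0$. Also, \eqref{eqB} shows that $B(-s,-z)=B(s,z)$. Hence
$B(s,z)=K(s^2,z^2)+szL(s^2,z^2)$, where
\[
K(v,w):=\sum_{j,k}B_{2j,2k}v^jw^k,\qquad
L(v,w):=\sum_{j,k}B_{2j+1,2k+1}v^jw^k .
\]
The left-hand side of \eqref{eqB} becomes $z(K+s^2L)+s(K+z^2L)$, with $K$ and
$L$ evaluated at $(s^2,z^2)$. Separating odd and even powers of $z$ yields
\eqref{eqKL}. Finally, $x^*K_wx$ and $x^*L_wx$ are the values of
$\xi^*\mathbf B\xi$ at the vectors formed by the first $n$ blocks of
\[
(x,0,wx,0,w^2x,\dots)\quad\text{and}\quad(0,x,0,wx,0,\dots),
\]
respectively. For $x\neq0$ the first vector is nonzero, and so is the second
unless $n=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTest}]
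Suppose that $F(z)x=0$ with $x\ne0$ and $\Re z\ge0$, and put $w:=z^2$. Then
$P(w)x=-zQ(w)x$, and $z\ne0$ because $P(0)$ is invertible.

If $\Re z=0$, then $w$ is real, so $Q(w)^*P(w)$ is Hermitian by \eqref{eqSym}.
The number $x^*Q(w)^*P(w)x=-z\|Q(w)x\|^2$ is then both real and purely
imaginary. Hence $Q(w)x=0$ and $P(w)x=0$, contrary to coprimeness.

If $\Re z>0$, then $w\notin(-\infty,0]$, and we may scale $x$ so that
$u:=D(w)x$ is a unit vector. Since $D(w)+zN(w)$ equals $F(z)$ or $zF(z)$, we
have $R(w)u=-N(w)x=u/z$. Thus the scalar function $r(\zeta):=u^*R(\zeta)u$,
which is holomorphic outside $(-\infty,0]$, satisfies
\[
r(z^2)=1/z .
\]
As $R$ is Herglotz--Nevanlinna and, by \eqref{eqSym}, self-adjoint, we have
$\Im\zeta\cdot\Im r(\zeta)\ge0$, and $r$ is real on $(0,\infty)$. If $z$ were
not real, $\Im(z^2)$ and $\Im(1/z)$ would have strictly opposite signs. So
$z>0$ and $r(w)>0$. But
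$r'(t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\Im r(t+\mathrm i\varepsilon)\ge0$
for $t>0$, whence $r(w)\le r(\infty)\le0$, a contradiction.
\end{proof}

\section{Main results}\label{SecMain}

We can now prove the two criteria of \cite{Zhan}, with their original
hypotheses and conclusions.

\begin{theorem}[{\cite[Theorem 3.6]{Zhan}}]\label{ThmR}
Let $F$ be as in \eqref{eqF}. Suppose that $P$ is regular, which is automatic
for even $n$, and that $R_F$ is self-adjoint. Then $F$ is Hurwitz stable if
and only if all of the following hold:
\begin{enumerate}
\item[(a)] $R_F$ is a Herglotz--Nevanlinna function;
\item[(b)] $P$ and $Q$ are right coprime;
\item[(c)] $\sigma(P)\subseteq(-\infty,0)$;
\item[(d)] for even $n$, the polynomial $Q$ is regular;
\item[(e)] for odd $n$, the limit $R_F(\infty)$ exists and
$R_F(\infty)\prec0$.
\end{enumerate}
When they hold, $P$ is simple.
\end{theorem}

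\begin{theorem}[{\cite[Theorem 3.7]{Zhan}}]\label{ThmS}
Let $F$ be as in \eqref{eqF}. Suppose that $Q$ is regular, which is automatic
for odd $n$, and that $S_F$ is self-adjoint. Then $F$ is Hurwitz stable if and
only if all of the following hold:
\begin{enumerate}
\item[(a)] $S_F$ is a Herglotz--Nevanlinna function;
\item[(b)] $P$ and $Q$ are right coprime;
\item[(c)] $\sigma(Q)\subseteq(-\infty,0)$;
\item[(d)] $0\notin\sigma(P)$;
\item[(e)] for even $n$, the limit $S_F(\infty)$ exists and
$S_F(\infty)\prec0$.
\end{enumerate}
When they hold, $Q$ is simple.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{ThmR} and \ref{ThmS}]
In both theorems \eqref{eqSym} holds.

\emph{Sufficiency.} Apply Theorem \ref{ThmTest}, with $R=R_F$ or $R=S_F$. Its
hypotheses are contained in (a)--(e), except for the limit at infinity in the
parity not covered by (e). In that parity $D$ is monic and $\deg N<\deg D$, so
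$R(\infty)=0$.

\emph{Necessity.} Let $F$ be Hurwitz stable. Putting $v=\bar w$ in
\eqref{eqKL}, we obtain
\begin{equation}\label{eqDiag}
P(w)^*Q(w)=K_w+\bar wL_w,\qquad Q(w)^*P(w)=K_w+wL_w
\end{equation}
for all $w\in\C$, with $K_w\succ0$ and $L_w\succeq0$. We verify the conditions
of both theorems together.

(c), (d). If $x\ne0$ and either $P(w)x=0$ or $Q(w)x=0$, then \eqref{eqDiag}
gives $x^*K_wx+w\,x^*L_wx=0$. This forces $w<0$ and $n\ge2$. So $P$ and $Q$
are both regular, and all their zeros are negative.

(a). It follows that $R_F$ and $S_F$ are holomorphic on $\C_+$. For
$w\in\C_+$, \eqref{eqDiag} gives
\begin{align*}
P(w)^*R_F(w)P(w)&=-K_w-\bar wL_w,\\
Q(w)^*S_F(w)Q(w)&=-w^{-1}K_w-L_w .
\end{align*}
The imaginary parts are $(\Im w)L_w\succeq0$ and $|w|^{-2}(\Im w)K_w\succ0$.
Since $P(w)$ and $Q(w)$ are invertible, $\Im R_F(w)\succeq0$ and
$\Im S_F(w)\succeq0$.

(b). A nonzero common null vector of $P(z^2)$ and $Q(z^2)$ would put both $z$
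and $-z$ in $\sigma(F)$, which stability excludes.

(e). From the leading coefficients, $R_F(\infty)=-A_1^{-1}$ for odd $n$ and
$S_F(\infty)=-A_1^{-1}$ for even $n$. This matrix is negative definite because
$A_1\succ0$.

\emph{Simplicity.} Let $F$ still be Hurwitz stable and let
$\lambda\in\sigma(P)$, so that $\lambda$ is real and $n\ge2$. Subtract the
first identity in \eqref{eqKL} from the second, and differentiate in $w$ at
$v=w=\lambda$:
\begin{equation}\label{eqW}
Q(\lambda)^*P'(\lambda)-P(\lambda)^*Q'(\lambda)=L_\lambda\succ0 .
\end{equation}
Choose an invertible matrix $[X,Y]$ such that the $d$ columns of $X$ form a
basis of $\ker P(\lambda)$. Then
\[
\lim_{w\to\lambda}(w-\lambda)^{-d}\det\bigl(P(w)[X,Y]\bigr)
=\det\bigl[P'(\lambda)X,\;P(\lambda)Y\bigr],
\]
and it suffices to show that the last matrix is nonsingular. Suppose that
$P'(\lambda)x+P(\lambda)y=0$, with $x$ and $y$ in the column spaces of $X$ and
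$Y$, respectively. By \eqref{eqW}, \eqref{eqSym} and $P(\lambda)x=0$,
\[
x^*L_\lambda x=x^*Q(\lambda)^*P'(\lambda)x
=-x^*Q(\lambda)^*P(\lambda)y=-x^*P(\lambda)^*Q(\lambda)y=0 .
\]
So $x=0$. Then $y\in\ker P(\lambda)$, and hence $y=0$. Thus $P$ is simple.
Interchanging $P$ and $Q$ only changes the sign of the left-hand side of
\eqref{eqW}, so the same argument shows that $Q$ is simple.
\end{proof}

The proof also gives the following. The first assertion is
\cite[Corollary 3.9]{Zhan}. The second holds because, for $R=R_F$, Theorem
\ref{ThmTest} does not require $Q$ to be regular.

\begin{corollary}
If $F$ as in \eqref{eqF} is Hurwitz stable and satisfies \eqref{eqSym}, then
$P$ and $Q$ are right coprime and simple, and have only negative zeros. In
Theorem \ref{ThmR}, condition {\rm(d)} follows from the other four.
\end{corollary}

\begin{example}
For $F(z)=I_pz^2+A_1z+A_2$, condition \eqref{eqSym} says that $A_1$ and
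$A_1A_2$ are Hermitian. Here $L=A_1$ and $K=A_1A_2$, so that
\[
\mathcal E=(y')^*A_1y'+y^*A_1A_2\,y .
\]
When $F$ is Hurwitz stable, the two terms are twice the kinetic and the
potential energy of the damped system $A_1y''+A_1^2y'+A_1A_2y=0$. The
polynomials $L$ and $K$ of Theorem \ref{ThmIdentity} are their analogues in
arbitrary degree.
\end{example}

\end{document}
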